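\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sqed}{\hfill~$\star$}
\DeclareMathOperator{\conv}{conv}

\title{The sample complexity of multi-criteria scenario optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-criteria scenario optimization, one decision must satisfy $m$ uncertain requirements, each known only through its own dataset. Suppose that the solution is always determined by at most $d$ scenarios. To keep every individual risk below $\eps$ with confidence $1-\beta$, the available theory asks for order $(d+\ln(1/\beta))/\eps$ scenarios per criterion. This paper determines how many scenarios are needed when the datasets may be enlarged in response to the data. The total is
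\[
\big(m\ln(d/\beta)+d\min\{m,d\}\big)/\eps
\]
up to a factor polylogarithmic in $d$, and up to an absolute constant if $m\le d/\ln(2d)$ or $m\ge d^2\ln(2d)$. With many criteria, the average dataset therefore grows with the logarithm of $d$ instead of with $d$. For an arbitrary convex program in $d$ variables, the decision is obtained from $O(d\ln(2d))$ rounds of scenario optimization and one linear program. For the joint risk, we prove that adaptive data collection saves at most a constant factor. The results assume neither non-degeneracy nor a finite Vapnik--Chervonenkis dimension.

\medskip\noindent\textbf{Keywords:} scenario approach $\cdot$ multiple chance constraints $\cdot$ multi-agent systems $\cdot$ adaptive sampling $\cdot$ sample complexity
\end{abstract}

\section{Introduction}\label{sec:intro}

Decisions that must work under uncertainty are often computed from observations, and collecting the observations can be the most expensive part of the design. The scenario approach \cite{CalCam05} optimizes a cost subject to the observed constraints and certifies the \emph{risk} of the solution, that is, the probability that it violates a new constraint. For one uncertain requirement, the amount of data needed is well understood. A convex program in $d$ variables has risk at most $\eps$ with confidence $1-\beta$ after order $(d+\ln(1/\beta))/\eps$ scenarios \cite{CamGar08}. For more general problems, the role of $d$ is played by the \emph{complexity}, the number of scenarios that suffice to reconstruct the solution \cite{GarCam22,GarCam25}. Recent work has established how sharp these single-criterion certificates are \cite{Cal26,PacTir26}.

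Much less is known when the decision has to meet $m$ criteria, each with its own source of data. This is the case of $m$ agents who share a decision and observe only their local uncertainty. Schildbach, Fagiano and Morari \cite{SFM13} sized each dataset separately, and obtained savings when a criterion constrains few directions of the decision space. Certificates for multi-agent convex programs were given in \cite{FMPG20}. The starting point of the present paper is the theory of Garatti, Falsone, Manieri, Car\`e, Campi and Prandini \cite{Source}, who assess the risks of all criteria collectively. They show, under non-degeneracy, that order $(d+\ln(1/\beta))/\eps$ scenarios per criterion suffice however large $m$ is, where $d$ bounds the total complexity.

This rule charges every criterion for the whole complexity $d$. Yet the $d$ scenarios that determine the solution are shared among the criteria, and a central finding of \cite{Source} is that the individual risks cannot all be large at once. The trouble is that one does not know beforehand which criteria will supply those scenarios. A natural remedy is to start with small datasets and enlarge only those that turn out to matter, much as the observed complexity is used in \cite{GCC23} to stop the collection of a single dataset. However, each enlargement moves the solution, and the burden may then pass to other criteria. It is not evident that anything is saved in the end.

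The same question has been studied for classification, under the name of collaborative learning. Adaptive sampling reduces the total number of examples from order $md/\eps$ to about $(m+d)/\eps$, with $d$ the Vapnik--Chervonenkis (VC) dimension \cite{BHPQ17,CZZ18,NZ18}. These methods return a majority vote of several hypotheses, which has no meaning when a single design must be implemented. A vote can be turned into a single solution by Helly-type arguments \cite{KLMY19,BHMZ20}, but the direct conversion multiplies the risk by a factor of order $d$ and cancels the saving. In the agnostic setting, insisting on a single hypothesis is known to bring back the product $md$ \cite{ZZCDL24}. Moreover, the constraints of a convex program need not have finite VC dimension.

The main contribution of this paper is to determine the total number of scenarios needed to find a single decision whose individual risks are all at most $\eps$ and whose cost does not exceed the robust optimum. Up to a factor polylogarithmic in $d$, this number is
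\begin{equation}\label{eq:rate}
\frac{m\ln(d/\beta)+d\min\{m,d\}}{\eps}.
\end{equation}
Up to about $d$ criteria, adaptivity is of no help in the worst case. Beyond that point the term $md$ stops growing. Beyond about $d^2$ criteria, the average dataset has size of order $\ln(d/\beta)/\eps$, which is optimal up to an absolute constant, also within the class of convex programs in $d$ variables. We also settle the corresponding question for the joint risk, the probability that some criterion is violated. There the rule of \cite{Source} is optimal in order among all procedures.

The main idea is not to wait for the enlargement process to settle. We stop it after $O(d\ln(2d))$ rounds, when possibly none of the solutions found is acceptable. For each criterion we set aside the few rounds in which its dataset was enlarged, and we certify the \emph{union} of its violation sets over all the other rounds. A Helly-type argument then merges the solutions into one, with no loss in risk. Several ingredients have precedents. Giving more weight to what constrains the current solution recalls Clarkson's algorithms \cite{Cla95}. The withholding of scenarios in our proofs is in the tradition of \cite{CS89,BHMZ20}, and the counting behind the merging step is that of \cite{KLMY19,BHMZ20}. What is new is their combination with a certificate for the whole trajectory of solutions, together with the lower bound showing that the resulting term $d\min\{m,d\}$ is needed.

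\subsection*{Structure of the paper}
Section~\ref{sec:setup} states the problem. Section~\ref{sec:individual} treats the individual risks, and contains the main theorem, the procedure and the lower bounds. Section~\ref{sec:joint} treats the joint risk, and Section~\ref{sec:conclusions} concludes. All proofs are in the Appendix.

\subsection*{Mathematical notation}
We write $[n]=\{1,\dots,n\}$. A list of scenarios may contain repeated values, and $\cS\subseteq\cD$ means that $\cS$ is a sub-list of $\cD$. The convex hull is denoted by $\conv$ and the field with two elements by $\bbF_2$. The symbol $\Pr$ refers to the collected scenarios and to any auxiliary randomization. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. As is customary in scenario theory, the maps and events that we consider are assumed measurable.

\section{Problem formulation and key definitions}\label{sec:setup}

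\subsection{Mathematical setup}
The decision $z$ ranges over a compact set $\bar\cZ$ in a Euclidean space, and its cost $c(z)$ is continuous. The uncertainty $\delta=(\delta_1,\dots,\delta_m)$ has an unknown distribution $\bbP$ on $\Delta_1\times\dots\times\Delta_m$, with marginals $\bbP_1,\dots,\bbP_m$. Criterion $i$ requires that $z\in\cZ_i(\delta_i)$, where $\cZ_i(\delta_i)$ is a closed set. We call the collection of $\bar\cZ$, $c$ and the maps $\cZ_i(\cdot)$ a \emph{problem}.

A \emph{scenario} for criterion $i$ is an independent draw from $\bbP_i$, labeled by $i$. This is the partial-observation case of the framework in \cite{Source}. (If whole vectors $\delta$ could be observed and shared, one dataset would serve all criteria.) Given a finite list $\cD$ of labeled scenarios, $\cM(\cD)$ denotes the solution of
\begin{equation}\label{eq:program}
\min_{z\in\bar\cZ}\ c(z)\qquad\text{s.t.}\quad z\in\cZ_i(\delta_i)\ \text{ for all }(\delta_i,i)\in\cD,
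\end{equation}
with ties broken by the lexicographic order of $z$.

\begin{defn}[Support list]
A sub-list $\cS\subseteq\cD$ is a support list of $\cD$ if $\cM(\cS)=\cM(\cD)$.\sqed
\end{defn}

\begin{assum}[Bounded complexity]\label{ass:d}
For every finite list $\cD$, program \eqref{eq:program} is feasible and $\cD$ has a support list with at most $d$ elements.\sqed
\end{assum}

This is Assumption~3 of \cite{Source}, imposed on every list and with $d$ in place of $k_{\rm tot}$. We speak of a \emph{convex program in $d$ variables} if $\bar\cZ\subset\bbR^d$, the cost and all the sets involved are convex, and \eqref{eq:program} is always feasible. Such a program satisfies Assumption~\ref{ass:d} by Helly's theorem; see \cite{CalCam05}. The assumption also covers non-convex problems and problems with many more than $d$ variables. We do not assume non-degeneracy, so a list may have several minimal support lists.

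\subsection{The dataset sizing problem}
Let $W_i(z)=\{\delta_i\in\Delta_i: z\notin\cZ_i(\delta_i)\}$ be the violation set of $z$ for criterion $i$.

\begin{defn}[Risks]
The individual risks and the joint risk of $z$ are
\[
V_i(z)=\bbP_i(W_i(z)),\qquad V(z)=\bbP\{\delta:\ \delta_i\in W_i(z)\text{ for some }i\}.
\]
The robust optimal value is $c^\star=\inf\{c(z): z\in\bar\cZ,\ V(z)=0\}$.\sqed
\end{defn}

A decision with zero risk almost surely satisfies all scenarios, so every solution of \eqref{eq:program} has cost at most $c^\star$ almost surely. We retain this property as a requirement. Without it, one could return a decision that is feasible for every conceivable scenario and collect no data at all.

A \emph{procedure} knows the problem but not $\bbP$. At each step it selects a criterion, depending on what it has seen and possibly at random, and receives a new scenario for that criterion. It ends by returning one decision $\hat z\in\bar\cZ$. It has \emph{budget} $n$ if it never collects more than $n$ scenarios in total.

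\begin{defn}[Sample complexity]\label{def:n}
A procedure is valid if, for every $\bbP$,
\begin{equation}\label{eq:valid}
\Pr\big\{V_i(\hat z)\le\eps\text{ for all }i\in[m],\text{ and }c(\hat z)\le c^\star\big\}\ge1-\beta .
\end{equation}
The sample complexity $n^\star=n^\star(m,d,\eps,\beta)$ is the least $n$ such that every problem with $m$ criteria satisfying Assumption~\ref{ass:d} has a valid procedure with budget $n$. We define $n^\star_{\rm fix}$ in the same way for procedures whose dataset sizes are constants chosen in advance. We define $n^\star_{\rm joint}$ by requiring $V(\hat z)\le\eps$ in \eqref{eq:valid}.\sqed
\end{defn}

\section{Dataset sizing for the individual risks}\label{sec:individual}
We first consider datasets sized in advance, which give the term of comparison. Section~\ref{sec:adaptive} presents the main theorem and the procedure behind it, and Section~\ref{sec:lower} presents the lower bounds.

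\subsection{Datasets sized in advance}

\begin{prop}\label{prop:fixed}
For all $m,d\ge1$, $\eps\in(0,1/4]$ and $\beta\in(0,1/100]$,
\[
n^\star_{\rm fix}=\Theta\Big(\frac{m\,(d+\ln(1/\beta))}{\eps}\Big).
\]
\sqed
\end{prop}

For non-degenerate problems, the upper bound follows from \cite{Source}. The lower bound holds because any one criterion may turn out to be the only one that constrains the decision. An improvement must therefore come from choosing the sizes after seeing some data.

\subsection{Datasets sized adaptively}\label{sec:adaptive}
The following theorem is the main result of the paper.

\begin{thm}\label{thm:main}
There are absolute constants $C_1,C_2>0$ such that, for all $m,d\ge1$, $\eps\in(0,1/4]$ and $\beta\in(0,1/100]$,
\begin{align}
n^\star&\ge\frac{C_1}{\eps}\Big(m\ln\frac d\beta+d\min\Big\{m,\ \frac{d}{\ln(2d)}\Big\}\Big),\label{eq:lower}\\
n^\star&\le\frac{C_2}{\eps}\Big(m\ln\frac d\beta+d\min\big\{m,\ d\ln^2(2d)\big\}\Big).\label{eq:upper}
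\end{align}
The lower bound already holds for linear programs satisfying Assumption~\ref{ass:d}. If $m\ge d^2\ln(2d)$, then
\[
n^\star=\Theta\Big(\frac{m\ln(d/\beta)}{\eps}\Big),
\]
and this remains true if Definition~\ref{def:n} is restricted to convex programs in $d$ variables.\sqed
\end{thm}

The two bounds also agree up to a constant for $m\le d/\ln(2d)$, and their ratio is always $O(\ln^3(2d))$.

We now describe the procedure. Each criterion climbs through \emph{levels} $0,1,\dots,r$ and collects one batch of scenarios at each level it reaches. Given an integer $r\ge1$, set
\begin{equation}\label{eq:TK}
T=(d+1)r+1,\qquad K=dT,\qquad \theta=\frac{\beta}{3K}.
\end{equation}
Level $\ell$ has a batch size $N_\ell$, an integer threshold $k_\ell\ge0$ and a share $\eps_\ell\in(0,1)$ of the risk. Such an allocation is \emph{admissible} if
\begin{subequations}\label{eq:admissible}
\begin{align}
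&k_0=0,\qquad k_r\ge K,\qquad \eps_0+\dots+\eps_r\le\eps,\qquad (1-\eps_0)^{N_0}\le\theta,\\
&N_\ell=k_\ell+2h_\ell\ \text{ for an integer }h_\ell\text{ with }\ 2^{k_\ell}(1-\eps_\ell)^{h_\ell}\le\theta,\qquad \ell\in[r].
\end{align}
\end{subequations}

The $j$-th scenario in the level-$\ell$ batch of criterion $i$ has \emph{position} $(i,\ell,j)$. We order the positions once and for all, and identify each sub-list with its indicator vector over the positions. The \emph{canonical} support list of $\cD$ is the support list with the lexicographically smallest indicator vector. It has at most $d$ elements, by Lemma~\ref{lem:canonical} in Appendix~\ref{app:aux}.

\medskip\noindent\textbf{Procedure.} Place every criterion at level $0$, collect $N_0$ scenarios for it, and set $E_i=\emptyset$. In each round $t=1,\dots,T$, do the following.
\begin{enumerate}
\item Compute $z_t=\cM(\cD)$, where $\cD$ contains all scenarios collected so far. \emph{Mark} the scenarios in the canonical support list of $\cD$. Marks are never removed.
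\item \emph{Promote} every criterion $i$ whose latest batch, of level $\ell$ say, contains more than $k_\ell$ marked scenarios. That is, add $t$ to $E_i$, move $i$ to level $\ell+1$, and collect a new batch of $N_{\ell+1}$ scenarios for it.
\end{enumerate}
After round $T$, return any $\hat z\in\bar\cZ$ such that
\begin{equation}\label{eq:merge}
c(\hat z)\le c(z_T)\qquad\text{and}\qquad W_i(\hat z)\subseteq U_i:=\bigcup_{t\in[T]\setminus E_i}W_i(z_t)\quad\text{for all }i\in[m].
\end{equation}

At most $K$ scenarios are ever marked. Hence no criterion is promoted beyond level $r$, and $|E_i|\le r$. Condition \eqref{eq:merge} does not involve $\bbP$. It asks $\hat z$ to satisfy every constraint of criterion $i$, observed or not, that is satisfied by all the $z_t$ with $t\notin E_i$.

\begin{thm}\label{thm:procedure}
Let $\eps,\beta\in(0,1)$. Under Assumption~\ref{ass:d}, the following statements hold for every admissible allocation.
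\begin{itemize}
\item[(i)] A decision $\hat z$ satisfying \eqref{eq:merge} always exists.
\item[(ii)] $\Pr\{\bbP_i(U_i)\le\eps\text{ for all }i\in[m]\}\ge1-\beta$.
\item[(iii)] The number of scenarios collected is at most
\begin{equation}\label{eq:budget}
mN_0+\min\{m,K\}\,N_1+K\max_{2\le\ell\le r}\frac{N_\ell}{k_{\ell-1}+1},
\end{equation}
where the last term is absent if $r=1$.
\end{itemize}
In particular, the procedure is valid, and $c(\hat z)\le c^\star$ almost surely.\sqed
\end{thm}

The number $m$ does not appear in \eqref{eq:TK} or \eqref{eq:admissible}. In the proof, the confidence is divided among the at most $K$ promotions instead of among the criteria. We use two allocations.

\begin{description}
\item[Doubling allocation.] Take $r=\lceil4\log_2(d+1)\rceil+1$ and $\Lambda=\lceil\ln(1/\theta)\rceil$. Set $\eps_0=\eps_1=\eps/3$ and $\eps_\ell=\eps/(3r)$ for $\ell\ge2$. Set $k_0=0$, $N_0=\lceil\Lambda/\eps_0\rceil$, and
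\[
k_\ell=2^{\ell-1}\Lambda,\qquad h_\ell=\lceil2k_\ell/\eps_\ell\rceil,\qquad \ell\in[r].
\]
We check in Appendix~\ref{app:main} that this allocation is admissible and that \eqref{eq:budget} is at most
\begin{equation}\label{eq:doubling}
\frac{19\,m\Lambda+30\,rK}{\eps}=O\Big(\frac{m\ln(2d/\beta)+d^2\ln^2(2d)}{\eps}\Big).
\end{equation}
\item[Two-level allocation.] Take $r=1$, $k_0=0$ and $k_1=K=d(d+2)$. Let $N_0$ be the least integer with $(1-\eps)^{N_0}<\theta$. Choose $\eps_0<\eps$ with $(1-\eps_0)^{N_0}\le\theta$, set $\eps_1=\eps-\eps_0$, and take $h_1$ large enough for \eqref{eq:admissible}. All but at most $d(d+2)$ criteria then collect only $N_0$ scenarios, and $N_1$ does not depend on $m$.
\end{description}

\begin{rem}[Unequal priorities]
The proof of Theorem~\ref{thm:procedure} treats each batch separately, so the shares and batch sizes may depend on the criterion. Suppose that criterion $i$ tolerates risk $\eps^{(i)}$, uses the doubling allocation for that value, and ends with $n_i$ scenarios. Then all tolerances are met with confidence $1-\beta$, and $\sum_i\eps^{(i)}n_i\le19\,m\Lambda+30\,rK$.\sqed
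\end{rem}

\subsection{Lower bounds}\label{sec:lower}
The two terms of \eqref{eq:rate} have different causes. The first is the cost of finding up to $d$ relevant criteria hidden among many idle ones. An analogous bound for collaborative classification, at constant confidence, is proved in \cite{CZZ18}.

\begin{prop}\label{prop:search}
Let $\eps\in(0,1)$, $\beta\in(0,1/6]$, $\alpha\in(0,1/4]$ and $q=\min\{m,d\}$. There is a linear program in $q$ variables, with $m$ criteria, for which every valid procedure has budget
\[
n\ge(1-2\alpha)\,q\Big\lfloor\frac mq\Big\rfloor\,\frac{\ln\big(\alpha q/(6\beta)\big)}{-\ln(1-\eps)} .
\]
\sqed
\end{prop}

The second term arises because a family of decisions may take order $d/\eps$ scenarios to rule out, although only $O(\ln d)$ of them are needed afterwards to certify the fact. A problem of complexity $d$ can therefore contain about $d/\ln d$ such families, each governed by its own criterion.

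\begin{prop}\label{prop:product}
Let $d\ge64$, $\eps\in(0,1/4]$ and $\beta\in(0,1/8]$, and set $b=2\lceil\log_2(4d)\rceil$. There is a linear program with $m$ criteria, satisfying Assumption~\ref{ass:d}, for which every valid procedure has budget
\[
n\ge\frac{d}{192\,\eps}\,\min\Big\{m,\ \Big\lfloor\frac{d}{2b+2}\Big\rfloor\Big\}.
\]
\sqed
\end{prop}

The program in Proposition~\ref{prop:product} has complexity at most $d$, but it has many more than $d$ variables.

\subsection{Scalability as $m$ grows}
When the number of criteria tends to infinity with $d$ fixed, which is the regime examined in \cite[Section~4.4]{Source}, the constants can be made explicit.

\begin{cor}\label{cor:limit}
Fix $d\ge1$, $\eps\in(0,1)$ and $\beta\in(0,1/6]$, and let $\lambda=-\ln(1-\eps)$. For every $\alpha\in(0,1/4]$,
\[
\frac{1-2\alpha}{\lambda}\ln\frac{\alpha d}{6\beta}\ \le\ \liminf_{m\to\infty}\frac{n^\star}{m}\ \le\ \limsup_{m\to\infty}\frac{n^\star}{m}\ \le\ 1+\frac1\lambda\ln\frac{3d(d+2)}{\beta}.
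\]
The same bounds hold for the class of convex programs in $d$ variables.\sqed
\end{cor}

With $\alpha=1/\ln(1/\beta)$, both sides are asymptotic to $\ln(1/\beta)/\lambda$ as $\beta\to0$. This is the number of consecutive successes needed to validate one \emph{given} decision against one criterion. To first order, then, designing the decision costs no more than validating it.

As an illustration, take $d=1000$, $\eps=0.01$ and $\beta=10^{-6}$. Validating a given decision takes $1375$ scenarios. The two-level allocation has $N_0=2859$, and this is its average dataset size in the limit. The bound of \cite{CamGar08} asks for more than $10^5$ scenarios per criterion. These are limiting figures: the promoted criteria collect large batches, and the saving in the total appears only when $m$ is very large.

\subsection{Computational aspects}
The canonical support list is found by scanning the scenarios in order of position and deleting each one whose removal leaves the solution unchanged. If some round $t$ has no promotion, all later rounds repeat it, and one may stop and return the ordinary scenario solution $z_t$. Otherwise \eqref{eq:merge} has to be solved. In general this is a robust feasibility problem, for which we make no claim of tractability. For convex programs it can be solved without looking at the constraints again.

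\begin{prop}\label{prop:convex}
For a convex program in $d$ variables, the polytope
\begin{equation}\label{eq:polytope}
\bigcap_{i=1}^m\conv\{z_t:\ t\in[T]\setminus E_i\}
\end{equation}
is non-empty, and each of its points satisfies \eqref{eq:merge}.\sqed
\end{prop}

At most $K$ of the sets $E_i$ are non-empty. A point of \eqref{eq:polytope} is thus found by one linear program, in which the numbers of variables and constraints are polynomial in $d$ and bounded independently of $m$.

\section{Dataset sizing for the joint risk}\label{sec:joint}
With datasets sized in advance, the results of \cite{Source} control the joint risk at the same cost, in order, as the individual risks. The next theorem shows that for the joint risk this cost cannot be reduced.

\begin{thm}\label{thm:joint}
For all $m,d\ge1$, $\eps\in(0,1/4]$ and $\beta\in(0,1/100]$,
\[
n^\star_{\rm joint}=\Theta\Big(\frac{m\,(d+\ln(1/\beta))}{\eps}\Big).
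\]
The upper bound is attained by the solution of \eqref{eq:program} with datasets of equal size, chosen in advance.\sqed
\end{thm}

In the worst case the criteria are identical and are violated in disjoint circumstances. Each individual risk must then be brought down to $\eps/m$, and the choice of the criterion to sample is immaterial. Theorems~\ref{thm:main} and~\ref{thm:joint} together separate the two notions of risk. With many criteria, the data required per criterion grow like $d$ for the joint risk and like $\ln d$ for the individual risks.

\section{Conclusions}\label{sec:conclusions}
We have determined the sample complexity of multi-criteria scenario optimization under a bound $d$ on the complexity, up to constants for the joint risk and up to logarithmic factors in $d$ for the individual risks. In the second case, letting the support scenarios direct the collection of data, and merging the intermediate solutions, replaces the product $md$ by about $d\min\{m,d\}$. Two questions are not answered here. A gap of at most $O(\ln^3(2d))$ remains between \eqref{eq:lower} and \eqref{eq:upper} for $d/\ln(2d)<m<d^2\ln(2d)$. Also, for the narrower class of convex programs in $d$ variables, the upper bound holds for every $m$, but we have proved that it is optimal only for $m\ge d^2\ln(2d)$.

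\appendix

\section{Proof of Theorem~\ref{thm:procedure}}

\paragraph{Statement (i).}
The list of collected scenarios only grows, so $c(z_t)\le c(z_T)$ for all $t$. Call a pair $(\delta_i,i)$ \emph{retained} if $\delta_i\in\Delta_i\setminus U_i$. For a retained pair, $z_t\in\cZ_i(\delta_i)$ for every $t\notin E_i$.

Let $\cD'$ be any finite list of retained pairs, and let $\cS'$ be a support list of $\cD'$ with at most $d$ elements. At most $d$ criteria appear in $\cS'$, and their sets $E_i$ cover at most $dr<T$ rounds. For a round $t$ outside these sets, $z_t$ satisfies all constraints in $\cS'$. Therefore
\[
c(\cM(\cD'))=c(\cM(\cS'))\le c(z_t)\le c(z_T).
\]
It follows that the compact sets $\{z\in\bar\cZ: c(z)\le c(z_T)\}\cap\cZ_i(\delta_i)$, indexed by the retained pairs, have the finite intersection property. They thus have a common point, and that point satisfies \eqref{eq:merge}. If there are no retained pairs, take $\hat z=z_T$.

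\paragraph{Statement (iii).}
Each round marks at most $d$ scenarios, so at most $K$ are marked in all. A promotion to level $\ell$ requires at least $k_{\ell-1}+1$ marked scenarios in the preceding batch, and different promotions refer to different batches. If $P_\ell$ is the number of promotions to level $\ell$, then
\begin{equation}\label{eq:count}
\sum_{\ell=1}^r P_\ell\ \le\ \sum_{\ell=1}^r(k_{\ell-1}+1)P_\ell\ \le\ K .
\end{equation}
The procedure collects $mN_0+\sum_\ell P_\ell N_\ell$ scenarios, and $P_1\le\min\{m,K\}$. This gives \eqref{eq:budget}.

\paragraph{Statement (ii).}
We may suppose that all $m(r+1)$ batches are drawn independently in advance and revealed on request. Let $R_{i,\ell}$ be the set of rounds that criterion $i$ starts at level $\ell$ and in which it is not promoted. The sets $R_{i,0},\dots,R_{i,r}$ partition $[T]\setminus E_i$. Define the events
\[
A_{i,\ell}=\Big\{\bbP_i\Big(\bigcup_{t\in R_{i,\ell}}W_i(z_t)\Big)>\eps_\ell\Big\},\qquad L_{i,\ell}=\{\text{criterion }i\text{ reaches level }\ell\}.
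\]
If no $A_{i,\ell}$ occurs, then $\bbP_i(U_i)\le\sum_\ell\eps_\ell\le\eps$ for every $i$. We will show that
\begin{equation}\label{eq:key}
\Pr(A_{i,0})\le2\theta\Pr(L_{i,1}),\qquad \Pr(A_{i,\ell})\le\theta\Pr(L_{i,\ell})\quad\text{for }\ell\in[r].
\end{equation}
The sum of $\Pr(L_{i,\ell})$ over $i\in[m]$ and $\ell\in[r]$ is the expected number of promotions, which is at most $K$ by \eqref{eq:count}. Hence \eqref{eq:key} gives $\sum_{i,\ell}\Pr(A_{i,\ell})\le3\theta K=\beta$, as required.

Fix $i$ and $\ell$, and let $H$ be a fixed set of positions in the level-$\ell$ batch of criterion $i$. The \emph{$H$-run} is the run of the procedure in which the scenarios at these positions are withheld. All other scenarios keep their positions, and the thresholds are unchanged. The $H$-run is independent of the withheld scenarios, and it has the following property.

\begin{itemize}
\item[$(*)$] If the original run marks no position of $H$ in rounds $1,\dots,t$, then the two runs have the same solutions, marks and promotions in these rounds.
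\end{itemize}

This follows by induction. Suppose that the runs agree before round $s\le t$. In round $s$, the list used by the $H$-run is the list used by the original run with the positions in $H$ deleted. It contains the canonical support list of the original list. By Lemma~\ref{lem:canonical}, the two lists have the same solution and the same canonical support list. The marks and promotions of round $s$ therefore agree as well.

Consider now the rounds of the $H$-run that criterion $i$ starts at level $\ell$, and accumulate, in order, the violation sets for criterion $i$ of the solutions found in these rounds. Let $F_H$ be the event that the $\bbP_i$-measure of this union eventually exceeds $\eps_\ell$. On $F_H$, let $W^H$ be the union at the first round at which this happens. Let $G_H$ be the event that $F_H$ occurs and no withheld scenario lies in $W^H$. Since $F_H$ and $W^H$ are determined by the $H$-run,
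\begin{equation}\label{eq:GH}
\Pr(G_H)\le(1-\eps_\ell)^{|H|}\Pr(F_H).
\end{equation}

Suppose that $A_{i,\ell}$ occurs. Let $t\in R_{i,\ell}$ be the first round for which
\[
W=\bigcup_{s\in R_{i,\ell},\ s\le t}W_i(z_s)
\]
has measure larger than $\eps_\ell$. Criterion $i$ is not promoted in round $t$, so at the end of that round at most $k_\ell$ positions of its batch are marked. If $H$ avoids these positions, then $(*)$ shows that $F_H$ occurs and $W^H=W$. Moreover, no scenario of the batch lies in $W$, because the original run imposed the entire batch in all the rounds concerned. Thus $G_H$ occurs for every such $H$. Counting the sets $H$ of size $h\le N_\ell-k_\ell$, taking expectations and using \eqref{eq:GH}, we obtain
\begin{equation}\label{eq:double}
\binom{N_\ell-k_\ell}{h}\Pr(A_{i,\ell})\le\sum_{|H|=h}\Pr(G_H)\le(1-\eps_\ell)^h\sum_{|H|=h}\Pr(F_H).
\end{equation}

Let $\ell\ge1$ and take $h=h_\ell$. If $L_{i,\ell}$ does not occur, no position of $H$ is ever marked. By $(*)$, criterion $i$ does not reach level $\ell$ in the $H$-run either. Hence $F_H\subseteq L_{i,\ell}$. Inequality \eqref{eq:double} and Lemma~\ref{lem:binomial} give
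\[
\Pr(A_{i,\ell})\le2^{k_\ell}(1-\eps_\ell)^{h_\ell}\Pr(L_{i,\ell})\le\theta\Pr(L_{i,\ell}).
\]

Let $\ell=0$ and take $h=N_0$, so that $H$ is the entire batch. Then \eqref{eq:double} gives $\Pr(A_{i,0})\le\theta\Pr(F_H)$. If $L_{i,1}$ does not occur, no scenario of criterion $i$ is ever marked, since $k_0=0$. In that case $R_{i,0}=[T]$ and the two runs coincide, so $F_H$ implies $A_{i,0}$. Hence
\[
\Pr(A_{i,0})\le\theta\big(\Pr(A_{i,0})+\Pr(L_{i,1})\big).
\]
As $\theta\le1/2$, this proves the first inequality of \eqref{eq:key}, and statement (ii) follows.

Finally, \eqref{eq:merge} gives $V_i(\hat z)\le\bbP_i(U_i)$, and $c(\hat z)\le c(z_T)\le c^\star$ almost surely. The procedure is therefore valid. \qed

\section{Auxiliary results}\label{app:aux}

\begin{lem}\label{lem:canonical}
Under Assumption~\ref{ass:d}, let $\cS$ be the canonical support list of $\cD$. Then $|\cS|\le d$. If $\cS\subseteq\cD'\subseteq\cD$, then $\cM(\cD')=\cM(\cD)$ and $\cS$ is the canonical support list of $\cD'$.\sqed
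\end{lem}

\begin{proof}
By Assumption~\ref{ass:d}, $\cS$ has a support list $\cS'$ with at most $d$ elements, and $\cS'$ is also a support list of $\cD$. A proper sub-list has a lexicographically smaller indicator vector, so $\cS'=\cS$.

The point $\cM(\cD)=\cM(\cS)$ is feasible for $\cD'$. It is also the best point, by cost and then by the tie-breaking order, of the larger set of points feasible for $\cS$. Hence it equals $\cM(\cD')$. The support lists of $\cD'$ are therefore the support lists of $\cD$ that are contained in $\cD'$, and $\cS$ is the first of them.
\end{proof}

\begin{lem}\label{lem:binomial}
If $N=k+2h$ for non-negative integers $k$ and $h$, then $\binom Nh\le2^k\binom{N-k}{h}$.\sqed
\end{lem}

\begin{proof}
The ratio of the two coefficients is $\prod_{j=0}^{k-1}\frac{N-j}{N-h-j}$. Each factor is at most $2$, because $N-j\ge2h$.
\end{proof}

The next lemma is a bound of the type known for stable compression schemes \cite{BHMZ20}, applied to groups consisting of one scenario per criterion.

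\begin{lem}\label{lem:fixed}
Under Assumption~\ref{ass:d}, let $\eps,\beta\in(0,1)$ and $h=\lceil(d+\ln(1/\beta))/\eps\rceil$. Let $\cD$ contain $N=d+2h$ scenarios for each criterion. Then, with probability at least $1-\beta$,
\[
\prod_{i=1}^m\big(1-V_i(\cM(\cD))\big)\ge1-\eps .
\]
\sqed
\end{lem}

\begin{proof}
For $H\subseteq[N]$ with $|H|=h$, withhold from every dataset the scenarios with index in $H$, and let $z^H$ be the resulting solution. Let $G_H$ be the event that $\prod_i(1-V_i(z^H))<1-\eps$ and $z^H$ satisfies all withheld scenarios. By independence, $\Pr(G_H)\le(1-\eps)^h$.

The canonical support list of $\cD$ involves at most $d$ indices. If $H$ avoids them, then $z^H=\cM(\cD)$ by Lemma~\ref{lem:canonical}. Thus, when the inequality of the lemma fails, at least $\binom{N-d}{h}$ of the events $G_H$ occur. By Lemma~\ref{lem:binomial}, it fails with probability at most $2^d(1-\eps)^h\le\beta$.
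\end{proof}

\section{Proofs of the remaining results}
A scenario is called \emph{void} if it imposes no constraint on $\bar\cZ$. A criterion is \emph{idle} if all its scenarios are void. In the first two proofs we specify only the marginals $\bbP_i$, and $\bbP$ is their product.

\subsection{Proof of Proposition~\ref{prop:search}}
Let $g=\lfloor m/q\rfloor$. Form $q$ disjoint groups $I_1,\dots,I_q$ of $g$ criteria, and make the remaining criteria idle. The problem is to minimize $\sum_{l=1}^q x_l$ over $x\in[0,1]^q$. A criterion $i\in I_l$ has $\Delta_i=\{0,1\}$ and imposes $x_l\ge\delta_i$.

Fix $p$ with $\eps<p<\min\{2\eps,1\}$, and choose the distributions at random as follows. Each group is independently \emph{active} with probability $\alpha$. In an active group, one uniformly chosen criterion has $\bbP_i\{1\}=p$. All other criteria return $0$ with probability one. Then $c^\star$ is the number of active groups. The only decision that meets both requirements in \eqref{eq:valid} is the indicator vector of the active groups, so a valid procedure identifies these groups with probability at least $1-\beta$.

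Condition on everything the procedure has observed, including its own randomization, and let $n_i$ be the number of scenarios collected for criterion $i$. The likelihood is a product over the groups, so the groups are conditionally independent. Call a group \emph{silent} if no scenario equal to $1$ has been observed in it. The conditional odds that a silent group $l$ is active are
\[
\rho_l=\frac{\alpha}{1-\alpha}\cdot\frac1g\sum_{i\in I_l}(1-p)^{n_i}\le1 .
\]
The conditional probability of a correct answer is therefore at most
\[
\prod_{l\text{ silent}}\frac1{1+\rho_l}\le\Big(1+\sum_{l\text{ silent}}\rho_l\Big)^{-1}.
\]

Inactive groups are silent. By Markov's inequality, the number $s$ of silent groups is at least $s_0=(1-2\alpha)q$ with probability at least $1/2$. On this event, Jensen's inequality and $\sum_in_i\le n$ give
\[
\sum_{l\text{ silent}}\rho_l\ge\alpha s(1-p)^{n/(sg)}\ge\alpha s_0(1-p)^{n/(s_0g)}=:\rho .
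\]
Hence $\beta\ge\frac12\,\rho/(1+\rho)$, that is, $\rho\le2\beta/(1-2\beta)\le3\beta$. Since $s_0\ge q/2$, we obtain $(1-p)^{n/(s_0g)}\le6\beta/(\alpha q)$. Take logarithms and let $p$ decrease to $\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:product}}
Set $B=\lfloor d/(2b)\rfloor$ and $q=\min\{m,\lfloor d/(2b+2)\rfloor\}$. For $d\ge64$ we have $2b+2\le4\log_2d+14\le d$. Thus $B,q\ge1$, and
\begin{equation}\label{eq:params}
q(b+1)+Bb\le d,\qquad Bb\ge d/4,\qquad B\le2^{b/2}/4 .
\end{equation}

\paragraph{The problem.}
Consider a finite set of \emph{designs}. It consists of the pairs $(i,w)$ with $i\in[q]$ and $w=(w_1,\dots,w_B)\in(\bbF_2^b)^B$, and of one \emph{fallback} design. Give the designs distinct costs, such that $(i,w)$ is cheaper than $(i',w')$ whenever $i<i'$ and the fallback is the most expensive. Let $\bar\cZ$ be the simplex of probability vectors over the designs, and let $c$ be the mean cost. We identify each design with a vertex of the simplex.

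Criteria $i>q$ are idle. A scenario of criterion $i\le q$ is either void or a triple $(l,a,y)\in[B]\times\bbF_2^b\times\bbF_2$. The triple \emph{excludes} the designs $(i,w)$ with $a^\top w_l\ne y$. Its constraint is that the excluded designs have total weight zero, which is one linear inequality on the simplex. The solution of \eqref{eq:program} is the cheapest design that is not excluded.

To verify Assumption~\ref{ass:d}, let this design be $(j,w)$, or put $j=q+1$ if it is the fallback. For each $i<j$, all designs $(i,\cdot)$ are excluded. Hence, for some block $l$, the equations $a^\top w_l=y$ supplied by criterion $i$ are inconsistent. Keep at most $b+1$ of them that are already inconsistent. If $j\le q$, keep also, for each block, at most $b$ equations of criterion $j$ with the same solution set as all its equations for that block. The scenarios kept exclude every design cheaper than the solution, so they form a support list. By \eqref{eq:params}, this list has at most $d$ elements.

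\paragraph{The distributions.}
We use the familiar fact that a few random parity equations with a planted solution cannot be distinguished from entirely random ones. Let $p=4\eps$. In the \emph{null} instance, a scenario of each criterion $i\le q$ is void with probability $1-p$ and is otherwise a uniform triple. Each design $(i,w)$ is excluded by a scenario of criterion $i$ with probability $p/2>\eps$. A decision that gives positive weight to $(i,w)$ therefore has $V_i>\eps$. A valid procedure must thus return the fallback with probability at least $1-\beta$.

Choose $i\in[q]$ for which the expected number of scenarios collected in the null instance is at most $n/q$, and set $n_1=\lfloor4n/q\rfloor$. Let $F$ be the event that the procedure collects at most $n_1$ scenarios for criterion $i$ and returns the fallback. By Markov's inequality, $F$ has probability at least $3/4-\beta$ in the null instance.

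In the \emph{planted} instance, draw $w^\circ$ uniformly from $(\bbF_2^b)^B$, and change only the distribution of criterion $i$, by setting $y=a^\top w^\circ_l$. The design $(i,w^\circ)$ now has zero risk, so the fallback costs more than $c^\star$. For every $w^\circ$, the event $F$ has probability at most $\beta$.

\paragraph{Comparison.}
Provide each criterion with an infinite sequence of scenarios. The event $F$ depends on the sequence of criterion $i$ only through its first $n_1$ terms. In these terms, the void scenarios and the pairs $(l,a)$ have the same distribution in both instances. Suppose that, within each block, the vectors $a$ that occur are linearly independent. Then the bits $y$ are conditionally independent and uniform in both instances, after averaging over $w^\circ$. The two probabilities of $F$ therefore differ by at most the probability of a linear dependence in some block.

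The number $X$ of terms in a given block is binomial with parameters $n_1$ and $p/B$. Each non-empty subset of their vectors sums to zero with probability $2^{-b}$. By a union bound and \eqref{eq:params},
\[
\frac12\le\frac34-2\beta\le B\,2^{-b}\,\mathbb{E}[2^X]=B\,2^{-b}\Big(1+\frac pB\Big)^{n_1}\le\frac14\,2^{-b/2}e^{pn_1/B}.
\]
It follows that $pn_1/B\ge(b/2)\ln2\ge b/3$. Hence
\[
n\ge\frac{qn_1}{4}\ge\frac{qBb}{48\,\eps}\ge\frac{qd}{192\,\eps},
\]
which is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Upper bound.}
We first check the doubling allocation. Since $r\le4\log_2(d+1)+2\le4d+2$,
\[
K\le d\big((d+1)(4d+2)+1\big)\le(d+1)^4\le2^{r-1}\le k_r .
\]
The shares sum to at most $\eps$, and $(1-\eps_0)^{N_0}\le e^{-\Lambda}\le\theta$. For $\ell\ge1$ we have $k_\ell\ge\Lambda$, and therefore
\[
2^{k_\ell}(1-\eps_\ell)^{h_\ell}\le2^{k_\ell}e^{-2k_\ell}\le e^{-\Lambda}\le\theta .
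\]
The allocation is thus admissible. As $\eps_\ell\le1/3$, we also have $N_\ell\le k_\ell+2+4k_\ell/\eps_\ell\le5k_\ell/\eps_\ell$ for $\ell\ge1$. Hence
\[
N_0\le\frac{4\Lambda}{\eps},\qquad N_1\le\frac{15\Lambda}{\eps},\qquad \frac{N_\ell}{k_{\ell-1}+1}\le\frac{30\,r}{\eps}\quad(\ell\ge2),
\]
and \eqref{eq:budget} gives \eqref{eq:doubling}. This proves \eqref{eq:upper} for $m\ge d\ln^2(2d)$. For smaller $m$, use Lemma~\ref{lem:fixed}, whose conclusion implies that every individual risk is at most $\eps$.

\paragraph{Lower bound.}
Apply Proposition~\ref{prop:search} with $\alpha=1/4$. We have $q\lfloor m/q\rfloor\ge m/2$ and $-\ln(1-\eps)\le2\eps$. Since $\beta\le1/100$, we also have $\ln(q/(24\beta))\ge\frac14\ln(q/\beta)$. Hence
\begin{equation}\label{eq:lb1}
n^\star\ge\frac{m}{32\,\eps}\ln\frac{\min\{m,d\}}{\beta}.
\end{equation}
Moreover,
\begin{equation}\label{eq:lb2}
n^\star=\Omega\Big(\frac d\eps\min\Big\{m,\frac{d}{\ln(2d)}\Big\}\Big).
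\end{equation}
This follows from Proposition~\ref{prop:product} if $d\ge64$, and from \eqref{eq:lb1} otherwise. For $m\ge d$, the two bounds give \eqref{eq:lower}. For $m<d$ they do so as well, because then
\[
m\ln d\le\min\{md,\ d\ln d\}=O\big(d\min\{m,d/\ln(2d)\}\big).
\]

Finally, let $m\ge d^2\ln(2d)$. Then $m\ge d$ and $d^2\ln^2(2d)\le m\ln(d/\beta)$, so \eqref{eq:upper} matches \eqref{eq:lb1}. The problem behind \eqref{eq:lb1} is in this case a linear program in $d$ variables. \qed

\subsection{Proof of Proposition~\ref{prop:fixed} and Theorem~\ref{thm:joint}}
Lemma~\ref{lem:fixed} gives the upper bound on $n^\star_{\rm fix}$. Applied with $\eps/2$, it gives the upper bound on $n^\star_{\rm joint}$, because its conclusion then implies
\[
V\le\sum_iV_i\le-\ln\prod_i(1-V_i)\le-\ln(1-\eps/2)\le\eps .
\]

For the lower bounds, consider the problems of Propositions~\ref{prop:search} and~\ref{prop:product} with a single criterion and a risk level $\eps'\le1/4$. The first requires budget $\Omega(\ln(1/\beta)/\eps')$, and the second, for $d\ge64$, requires budget $\Omega(d/\eps')$. So one of them requires budget $\Omega((d+\ln(1/\beta))/\eps')$. The proofs use validity only for distributions $Q$ under which a scenario is non-void with probability at most $4\eps'$. Form a problem with $m$ criteria, each a copy of this criterion. It satisfies Assumption~\ref{ass:d}, since the labels play no role.

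For $n^\star_{\rm fix}$, take $\eps'=\eps$. Give the distribution $Q$ to a criterion with the smallest dataset, and let the others return only void scenarios. A valid procedure with budget $n$ then yields a valid single-criterion procedure with budget at most $n/m$.

For $n^\star_{\rm joint}$, take $\eps'=\eps/m$. Since $4\eps'\le1/m$, there is a distribution $\bbP$ with all marginals equal to $Q$ under which at most one component of $\delta$ is non-void. Then $V(z)=mV_1(z)$ for every $z$, and each collected scenario has distribution $Q$, whichever criterion is selected. A procedure that is valid for the joint risk thus yields a single-criterion procedure with the same budget that is valid at level $\eps/m$ for all such $Q$. \qed

\subsection{Proof of Corollary~\ref{cor:limit}}
The lower bound follows from Proposition~\ref{prop:search} with $q=d$, since $d\lfloor m/d\rfloor/m\to1$. For the upper bound, use the two-level allocation. By \eqref{eq:budget}, its budget is at most $mN_0+KN_1$. Here $KN_1$ does not depend on $m$, and $N_0\le1+\lambda^{-1}\ln(3d(d+2)/\beta)$. \qed

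\subsection{Proof of Proposition~\ref{prop:convex}}
Any $d+1$ or fewer of the sets $E_i$ cover at most $(d+1)r<T$ rounds, so the corresponding convex hulls share a point $z_t$. By Helly's theorem in $\bbR^d$, the intersection \eqref{eq:polytope} contains a point $\hat z$. By convexity, any such point lies in $\bar\cZ$ and has $c(\hat z)\le\max_tc(z_t)=c(z_T)$. If $\delta_i\notin U_i$, the convex set $\cZ_i(\delta_i)$ contains every $z_t$ with $t\notin E_i$, and hence contains $\hat z$. Thus $W_i(\hat z)\subseteq U_i$. \qed

\end{document}
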